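# Exponential Convergence of Jump-Diffusion Processes in Multiple Target Tracking/Recognition with Regular Sensor Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponential rate of convergence is established for the jump-diffusion sampler of Miller, Srivastava and Grenander, with no bound on the number of targets. One published deletion rate is first corrected, since it does not preserve the posterior. The sensor responses are assumed smooth and bounded, and the array *regular*: the origin does not lie on the relative boundary of the closed convex hull of the array manifold. Convergence is then exponential if and only if an explicit tilted mass of the prior is less than one. In that case a single rate serves every initial scene. Both conditions hold for the unit-amplitude cross array of the original paper, for all data and noise levels. As the noise variance $\sigma_1$ tends to zero, with the ratio of the two sensor variances fixed, the rate is at least a constant times $e^{-\Gamma/\sigma_1}$ with $\Gamma$ explicit. For the cross array $\Gamma$ involves neither the prior nor the number of sample times. Examples show that regularity cannot be dropped and that the exponential dependence on $1/\sigma_1$ can occur.

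## 1 Introduction

This paper concerns the speed at which conditional-mean estimates can be generated for scenes with an unknown number of moving targets. Miller, Srivastava and Grenander [1], building on [2], sample the posterior with a Markov process which diffuses through positions and orientations. At random times it adds or removes a track or a track segment, or changes a target type. Their Theorem 1 asserts convergence to the posterior in variation norm. It gives no rate, and so no error bound for a simulation of finite length.

The difficulty is that the number of targets is unbounded and their signals add at the array. Signals can cancel, so removing a false target may lower the likelihood by an arbitrarily large factor. A long track can be removed only one segment at a time. The total jump intensity also stays bounded, however crowded the scene becomes.

There is now a large literature on such trans-dimensional samplers. Jump-diffusions were carried to orthogonal groups in [3], and Green [4] gave the general Metropolis construction. Recent work proves invariance for trans-dimensional Langevin dynamics [5], and convergence without a rate for a tracking sampler [6].

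The closest results on rates are of three kinds. Andrieu and Doucet [7] and Qin [8] prove geometric ergodicity with finitely many models; the bound in [8] for countably many models requires within-model gaps which are uniform in the model. Geyer and Møller [9] treat point processes for which adding a point raises the density by a bounded factor, and Lavancier, Le Guével and Manent [10] dominate the number of objects by a birth-death chain with worst-case rates. Finally, the spectral gaps of Kondratiev, Kuna and Ohlerich [11], developed further in [12], concern Gibbs modifications of a Poisson process in which each particle has its own death clock.

These results do not cover the tracking process. The factor gained by adding a target is unbounded as soon as two direction vectors have a negative real inner product. A scene without tracks of length one admits no track deletion at all. The complexity prior makes the number of tracks geometric, not Poisson.

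We prove a spectral gap for this process, after a necessary correction of one rate, and determine exactly when it holds for regular arrays with smooth bounded responses. We also bound the energy barrier which governs the gap at low noise. The proof uses the path method of Holley and Stroock [13] and Diaconis and Stroock [14]. The separate treatment of a central region and its complement is familiar from Lyapunov proofs of Poincaré inequalities [15]. Partial sums are confined by the Steinitz lemma [16], much as in integer programming [17]. Two constructions are specific to the present problem. One rebuilds a scene one sample time after another, so that the barriers at different times do not add. The other removes $b$ tracks and repairs the fit to the data with only $O(\sqrt b)$ new ones.

Section 2 sets out the parameter space and section 3 the posterior. Section 4 gives the process and the theorems, and section 5 applies them and examines their limits. The theorems are proved in the Appendix.

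## 2 Scenes of Variable-Length Tracks

We use the sampled model of [1, section 4.1]. There are $J$ sample times, called *frames*, and a finite alphabet $\mathcal A$ of target types. A *segment* is a point $z=(\phi,p)$ of $\mathcal X_0=\mathcal T\times\mathbb R^3$. Here $p$ is a position, and the flat torus $\mathcal T$ carries the Euler angles and any further phases. A *track* of type $a$ and length $n$, starting in frame $t$, is
$$\xi=(a,t,z_1,\dots,z_n),\qquad 1\le t\le t+n-1\le J .$$
It is a *unit track* if $n=1$.

A *scene* is an ordered list $x=(\xi_1,\dots,\xi_M)$ with $M=M(x)\ge0$, and $\emptyset$ is the empty scene. The space $\mathcal X$ of scenes is a countable union of components, each a power of $\mathcal X_0$. We write $x^i$ for the result of *shortening* the $i$-th track. This means removing its last segment, or deleting the track if it is a unit track.

## 3 Bayesian Posterior

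The assumptions on the prior, and the smoothness and boundedness assumptions on the sensors, are in force throughout.

### 3.1 Prior Density on Tracks

The prior measure $\nu$ on single tracks has a density with one factor for each segment. The factor for appending $z=(\phi,p)$ to a possibly empty history $\xi$ is
$$g(z|\xi)=\exp\{-\psi-(p-m)^\top\Theta\,(p-m)\}. \tag{1}$$
The scalar $\psi$ and the positive definite matrix $\Theta$ are smooth functions of the angles in $\xi$ and $z$. The vector $m$ is affine in the positions of $\xi$, with coefficients smooth in the same angles. All three may depend on type, starting frame and length. This includes the conditionally Gaussian flight prior of [1], with nonsingular covariance, together with its Von-Mises and complexity terms.

Let $Z_T$ be the $\nu$-mass of the unit tracks. For a track ending before frame $J$ put $Z_S(\xi)=\int g(z|\xi)\,dz$. By compactness of the torus, $Z_S$ is bounded above and away from zero. The unnormalized prior on scenes is
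$$\Lambda=\sum_{M\ge0}\nu^{\otimes M}=e^{-P(x)}dx .$$

### 3.2 Data Likelihood

**Array and imaging data:** A target of type $a$ in state $z$ contributes a *signature* $d(a,z)$ to the array output. Complex vectors are regarded as real ones. Let $E$ be the real span of the signatures, $N=\dim E\ge1$, and $r=\sup|d|$. The array data $y_j$ may be projected onto $E$ without changing the posterior, and we put $Y=\max_j|y_j|$.

Let $S_j(x)$ be the sum of the signatures present in frame $j$, and let $R_j=S_j-y_j$ be the residual. Stacking the frames gives vectors $S,y,R\in E^J$. The data potential is
$$L(x)=\beta\sum_{j=1}^J\big(|R_j(x)|^2+G_j(x)\big),\qquad \beta=1/\sigma_1 . \tag{2}$$
The imaging term $G_j$ depends only on the unordered collection of pairs $(a,z)$ in frame $j$, and $0\le G_j\le B$. In [1, Eqn. 11] it is $\sigma_1/\sigma_2$ times the squared error of the rendered image, which is bounded when pixel intensities are. On each component, $d$ and $G_j$ are assumed smooth and bounded, with bounded first and second derivatives.

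With $H=L+P$ and $\mathcal Z=\int e^{-L}d\Lambda$, the posterior is
$$\mu(dx)=\mathcal Z^{-1}e^{-H(x)}dx ,$$
provided $\mathcal Z<\infty$.

**Regular arrays:** Let $c>0$. The array is *one-sided* with margin $c$ if some unit vector $u\in E$ has $\langle u,d\rangle\ge c$ for all signatures. It is *balanced* with margin $c$ if for every unit vector $u\in E$ some signature has $\langle u,d\rangle<-c$. In either case $c\le r$, and we call the array *regular*. The only arrays excluded are those for which $0$ lies on the boundary, in $E$, of the closed convex hull of the signatures.

**Tilted prior mass:** Regarding a track as a one-track scene, define
$$\rho(h)=\int e^{-\langle h,S(\xi)\rangle}\nu(d\xi),\qquad \rho_*=\inf_{h\in E^J}\rho(h). \tag{3}$$
This number depends on neither the data nor the noise. If $\Lambda$ is finite, then $\rho_*\le\rho(0)<1$. For a one-sided array $\rho_*=0$, as is seen by taking $h=t(u,\dots,u)$ with $t\to\infty$.

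## 4 Random Sampling at an Exponential Rate

### 4.1 The jump process.

For a move from $x$ to $x'$ put $\alpha=e^{-[L(x')-L(x)]_+}$. The jump measure $q(x,dx')$ from a scene with $M$ tracks consists of the following moves, whenever they are possible:
$$
\begin{array}{ll}
\text{insert a unit track }\eta\text{ at place }i\le M+1: & \dfrac{\alpha}{5(M+1)}\,\dfrac{\nu(d\eta)}{Z_T},\\[2ex]
\text{append }z\text{ to track }i: & \dfrac{\alpha}{5M}\,\dfrac{g(z|\xi_i)\,dz}{Z_S(\xi_i)},\\[2ex]
\text{delete the unit track }i: & \dfrac{\alpha}{5M\,Z_T},\\[2ex]
\text{shorten track }i\text{ to a nonempty }\xi_i': & \dfrac{\alpha}{5M\,Z_S(\xi_i')},\\[2ex]
\text{give track }i\text{ the type }a': & \dfrac{e^{-[H(x')-H(x)]_+}}{5M|\mathcal A|}.
\end{array} \tag{4}
$$
These rates satisfy detailed balance. Indeed, for either pair of birth and death moves, the flux in each direction between $x$ and $x^i$ is
$$\frac{e^{-\max(L(x),L(x^i))}}{5M(x)\,Z\,\mathcal Z}\,\Lambda(dx), \tag{5}$$
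with $Z=Z_T$ or $Z=Z_S(\xi_i')$. The type change is an ordinary Metropolis move. Its use of $H$ in place of $L$ matters only when the prior depends on type.

**Remark:** In [1, Eqn. 19] the third rate has $M_1$, the number of unit tracks, in place of $M$. With that rate $\mu$ is never invariant when $J\ge2$. The total flux from one track to two is the integral of (5) over two-track scenes, summed over their unit tracks. The reverse flux is the same expression with $M_1$ in place of $M=2$. It is strictly larger, because scenes with $M=2$ and $M_1=1$ have positive mass. The diffusion preserves both $\mu$ and $M$, so it cannot compensate. The correction is therefore needed for convergence to $\mu$ itself. An error of a similar kind in [7] was found by Roodaki, Bect and Fleury [18].

The Dirichlet form and spectral gap of the jumps are
$$\mathcal E(f)=\frac12\iint\big(f(x')-f(x)\big)^2q(x,dx')\,\mu(dx),\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\mu f}, \tag{6}$$
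with the infimum over nonconstant $f\in L^2(\mu)$.

Put $\lambda=3\max(1,1/Z_T,\sup 1/Z_S)$. The total jump intensity is at most $\lambda/3$. Jumps can thus be attempted at the times $s_1<s_2<\cdots$ of a Poisson process of rate $\lambda$.

### 4.2 The diffusion process.

Between jumps the state follows the Langevin equation of [1] in its current component,
$$dX(s)=-\tfrac12\nabla H(X(s))\,ds+dW(s), \tag{7}$$
with angles taken modulo $2\pi$. Write $p$ for the vector of all positions. On each component $\langle p,\nabla_pH\rangle$ is bounded below, so there is no explosion. The diffusion is reversible with respect to $e^{-H}dx$.

Let $\|\cdot\|$ denote the variation norm, and $\mathcal L_x$ the law when $X(0)=x$.

**Theorem 1** *IF, in the model of section 3,*

1. *the process $X(s)$ has the jump measure (4) and satisfies (7) between jumps, and*
2. *the array is regular and $\rho_*<1$,*

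*THEN for all data and all $\beta>0$ the posterior exists, $\gamma>0$, and the following hold.*

*(a) For every scene $x$ there is $C(x)<\infty$ such that, for all $s$ and $k$,*
$$\|\mathcal L_x(X(s))-\mu\|\le C(x)e^{-\gamma s},\qquad \|\mathcal L_x(X(s_k))-\mu\|\le C(x)(1-\gamma/\lambda)^k . \tag{8}$$
*One may take $C(\emptyset)=\mu(\{\emptyset\})^{-1/2}$.*

*(b) Let $\beta$ vary with the rest of the model fixed. There is $c_0>0$ such that $\gamma\ge c_0e^{-\beta\Gamma}$ for all large $\beta$, where*
$$
\Gamma=\begin{cases}B+4\,(Y+r^2/c)^2&\text{for a one-sided array},\\[0.5ex] JB+\big((r^2+B)/c+3Nr\big)^2&\text{for a balanced array}.\end{cases} \tag{9}
$$

The condition on $\rho_*$ is exact, and convergence without a rate needs only the existence of the posterior.

**Theorem 2** *Let $X(s)$ be given by (4) and (7).*

*(a) For any array, regular or not, if $\mathcal Z<\infty$ then $\|\mathcal L_x(X(s))-\mu\|\to0$ for every $x$.*

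*(b) Let the array be regular. If $\rho_*>1$ then $\mathcal Z=\infty$. If $\rho_*=1$ and $\mathcal Z<\infty$, there is no $x$ from which the convergence in (a) is exponential.*

**Proof:** Both theorems are proved in the Appendix.

**Remark:** Neither exponent in (9) involves the prior. The first does not involve $J$, although the posterior may favor tracks of length $J$. Without imaging data, the second depends on the array alone. The prefactor $c_0$ does depend on $J$, the data and the prior, and we claim no useful bound on that dependence.

### 4.3 Algorithm Implementation

Starting from any scene, for instance $\emptyset$, repeat the following steps.

1. Run (7) for an exponential time of mean $1/\lambda$.
2. Select one of the five moves in (4) uniformly.
3. For an insertion, draw the place uniformly and the unit track from $\nu/Z_T$. For the other moves, draw $i$ uniformly from *all* $M$ tracks. Draw a new segment from $g/Z_S$, or a new type uniformly, if one is needed.
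4. If the move is impossible, keep the current scene. Otherwise accept it with probability $\alpha/\lambda$, divided further by $Z_T$ or $Z_S(\xi_i')$ for the two removals. For a type change, compute $\alpha$ from $H$.

## 5 Results

**The cross array:** The direction vector of [1, section 5] has entries $e^{ik\vartheta_1/2}$ and $e^{ik\vartheta_2/2}$, for odd $k$ with $|k|\le31$. Here $\vartheta_1,\vartheta_2$ are $\pi$ times the direction cosines along the two perpendicular arms. (The same formula is printed for both in [1], which we take to be a misprint.) Direction cosines are undefined at the array itself. To meet the smoothness assumption we replace $|p|$ in their denominators by $(|p|^2+\epsilon^2)^{1/2}$, for any $\epsilon>0$.

Since $\vartheta_1^2+\vartheta_2^2\le\pi^2$,
$$\cos(\vartheta_1/2)+\cos(\vartheta_2/2)\ge2-\pi^2/8 .$$
With unit amplitudes, as in [1, Eqn. 11], the array is therefore one-sided with margin $1/2$. Theorem 1 applies to it for all data, all noise levels and every prior of the form (1).

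**Other arrays:** A unit-amplitude array whose phase reference is one of its own sensors has an entry equal to $1$, so it is one-sided. If each signal instead carries an unknown phase, included as a coordinate of $\mathcal T$, the set of signatures is symmetric about $0$. The array is then balanced whatever its geometry, and Theorem 1 applies to every normalizable prior of the form (1).

**Conditional-mean estimates:** Under the hypotheses of Theorem 1, start at $\emptyset$ and discard an initial period $T_0$. For $f\in L^4(\mu)$,
$$\mathbb E\Big(\frac1T\int_{T_0}^{T_0+T}f(X(s))\,ds-\mu(f)\Big)^2\le\frac{2\operatorname{Var}_\mu f}{\gamma T}+\frac{e^{-\gamma T_0}}{\mu(\{\emptyset\})^{1/2}}\,\|f-\mu(f)\|_{L^4(\mu)}^2 . \tag{10}$$
The first term bounds the error under a stationary start, by integrating the covariance bound which follows from (22) below. By (22) again, the density of $X(T_0)$ is within $\mu(\{\emptyset\})^{-1/2}e^{-\gamma T_0}$ of $1$ in $L^2(\mu)$. The Cauchy-Schwarz and Jensen inequalities then give the second term.

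**An upper bound on rates:** Suppose the first bound in (8) holds for all $x$ with some rate $\gamma'$. If $f$ is bounded, centered and supported where $C(x)$ is bounded, its stationary autocovariance is $O(e^{-\gamma's})$. By reversibility its spectral measure lies in $[\gamma',\infty)$. Such $f$ are dense among centered functions, so the full process has gap at least $\gamma'$. The indicator of a union $U$ of components is unchanged by the diffusion. Hence
$$\gamma'\le\mathcal E(1_U)/\operatorname{Var}_\mu1_U . \tag{11}$$

In the next two examples $J=1$, $G_1=0$ and $\mathcal A=\{1,2\}$. The prior is the same for both types, is uniform in the angles, and has $\rho(0)<1$.

**Regularity cannot be dropped:** Take $y=0$ and
$$d(1,z)=(1,1),\qquad d(2,z)=(1-\cos\phi_1,\sin\phi_1).$$
Fix an integer $k\ge1$. Let $U_n$ consist of the scenes with $n$ tracks of type 1 and $kn$ of type 2. On $U_n$ the vector $S/n$ lies in the disc of radius $k$ centered at $(k+1,1)$. Let $u$ be the unit vector towards that center. The point of the disc nearest the origin is a positive multiple of $u$. It is attained when all type 2 signatures equal $d_*=(1,0)-u$, the unique minimizer of $\langle u,\cdot\rangle$ on their circle. Note that $\langle u,d_*\rangle<0$.

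Given $U_n$, the prior probability that all type 2 signatures lie in a fixed neighborhood of $d_*$ is at least $e^{-Cn}$, while $L=\beta n^2|S/n|^2$. So under $\mu(\cdot|U_n)$, the vector $S/n$ tends in probability to the nearest point. Consequently the empirical law of the type 2 signatures concentrates at $d_*$.

A move which changes $S$ by $v$ with $\langle u,v\rangle>0$ is therefore rejected in the limit. This covers deleting or retyping a track with signature near $d_*$, and every birth except those of type 2 on the arc $\{\langle u,d\rangle\le0\}$. That arc shrinks to a point as $k\to\infty$. Moves on type 1 tracks have total rate $O(1/k)$. Since $\mu(U_n)\to0$, letting $n\to\infty$ and then $k\to\infty$ in (11) shows that no rate $\gamma'>0$ serves all initial scenes.

**The dependence on the noise:** Take the one-sided scalar array $d(a,z)=a$ with $y=2$. Let $U$ consist of the scenes with a single track, of type 2. As $\beta\to\infty$ the posterior divides between $U$ and the scenes with two tracks of type 1, in fixed positive proportions. Every jump out of $U$ raises $L$ by at least $\beta$. By (11), $\gamma'\le Ce^{-\beta}$. Thus the exponential form of Theorem 1(b) cannot be improved in general, though the constants in (9) are not claimed to be optimal.

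## 6 Appendix

**Proof of Theorem 1:** Fix $h$ with $\rho(h)<1$. The function $\beta|S-y|^2-\langle h,S\rangle$ is bounded below. So $\mathcal Z$ is at most a constant times $\sum_M\rho(h)^M$, which is finite.

Put $\zeta=Z_T+\sup Z_S$, the supremum being $0$ if $J=1$. Integrating out the removed segment gives, for $F\ge0$,
$$\int_{M\ge1}\frac1M\sum_{i=1}^MF(x^i)\,\Lambda(dx)\le\zeta\int F\,d\Lambda . \tag{12}$$
For $f\in L^2(\mu)$ define
$$\mathcal I(f)=\int f^2e^{-L}d\Lambda,\qquad \mathcal D(f)=\int_{M\ge1}\frac1M\sum_{i=1}^M\big(f(x)-f(x^i)\big)^2e^{-\max(L(x),L(x^i))}\Lambda(dx).$$
By (5), $\mathcal E(f)\ge\mathcal D(f)/(5\zeta\mathcal Z)$, and clearly $\operatorname{Var}_\mu f\le\mathcal I(f)/\mathcal Z$. To bound $\gamma$ it thus suffices to bound $\mathcal I(f)$ by a multiple of $\mathcal D(f)$, after subtracting a suitable constant from $f$. This is done in sections 6.1–6.3, where constants $C$ do not depend on $f$ or $\beta$. Section 6.4 deduces (8).

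### 6.1 Paths of bounded length

Fix integers $b,n\ge0$. Given $x$, choose uniformly an ordered sample of $\min(b,M)$ distinct tracks, called *marked*. Draw independent *spare* unit tracks $w_1,\dots,w_n$ from $\nu/Z_T$. Assign them uniformly to distinct places in a list of length $M+n$, and fill the other places with the tracks of $x$ in order. Call this list $\hat x$, and write $\mathbb E_x$ for expectation over these choices.

Marked and spare tracks are called *active*. A *reduction* is a scene obtained from $\hat x$ by shortening active tracks any number of times. In particular $x$ is a reduction. A *path* is a sequence of reductions in which neighbors differ by one shortening of an active track, in either direction.

**Lemma 1** *Let $x'$ be a random reduction, $\mathcal G$ an event, and $\Phi$ a function of $x$. Suppose that on $\mathcal G$ there is a path from $x$ to $x'$ along which $L\le\Phi(x)$. Then*
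$$\int\mathbb E_x\big[1_{\mathcal G}\,(f(x)-f(x'))^2\big]e^{-\Phi(x)}\Lambda(dx)\le C\,\mathcal D(f),$$
*where $C$ depends only on $b$, $n$, $J$ and the prior.*

**Proof:** Let $x$ be distributed according to $\nu^{\otimes M}$. The joint distribution of $\hat x$ and the places of its active tracks is at most $Z_T^{-n}$ times the product of $\nu^{\otimes(M+n)}$ and the uniform law on tuples of distinct places.

A reduction is specified by the lengths to which the active tracks are cut. There are at most $n_0=(J+1)^{b+n}$ choices. Cutting a sufficiently long track to a prescribed positive length maps $\nu$ to a measure at most $(1+\zeta+\dots+\zeta^{J-1})\nu$. Deleting a track contributes at most the finite factor $\rho(0)$. The places of the surviving active tracks remain uniform.

Now fix the lengths and one surviving active track. It follows that the reduction $v$ and the place $i$ of that track have joint distribution at most $C\Lambda(dv)/M(v)$. This remains true after summing over $M$, since at most $b+n+1$ values of $M$ give the same $M(v)$.

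After erasing loops, a path has at most $n_0$ steps, each of the form $\{v,v^i\}$. Each step satisfies $e^{-\Phi(x)}\le e^{-\max(L(v),L(v^i))}$. Apply the Cauchy-Schwarz inequality along the path, and bound the sum over its steps by the sum over all choices of lengths and active track. Each of these finitely many terms integrates to at most $C\mathcal D(f)$. ∎

### 6.2 The gap for one-sided arrays

Suppose frame $j$ contains $m_j\ge1$ segments, with signatures $d_i$. Then $|S_j|\ge cm_j$. If also $|S_j|\ge Y$, then
$$\frac1{m_j}\sum_i\langle R_j,d_i\rangle=\frac{\langle R_j,S_j\rangle}{m_j}\ge c\,(|S_j|-Y). \tag{13}$$
Removing the $i$-th segment lowers $|R_j|^2$ by $2\langle R_j,d_i\rangle-|d_i|^2$.

**Scenes with many tracks.** Put $\varepsilon=c/(16r)$ and $m_{J+1}=0$, and choose $j$ to maximize $\varepsilon^{-j}m_j$. Since some frame has at least $M/J$ segments,
$$m_{j+1}\le\varepsilon m_j,\qquad m_j\ge\varepsilon^{J-1}M/J .$$
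For large $M$ we have $|S_j|\ge2Y$. The numbers $\langle R_j,d_i\rangle/|S_j|$ then have mean at least $c/2$ by (13), and each is at most $2r$. So at least $2\varepsilon m_j$ of them are at least $c/4$.

At most $\varepsilon m_j$ tracks continue from frame $j$ to frame $j+1$. Hence at least $\varepsilon m_j\ge\delta M$ of these segments are the last of their tracks, where $\delta=\varepsilon^J/J$. Shortening any of those tracks lowers $L$ by at least $\beta(c|S_j|/2-r^2-B)$, which tends to infinity with $M$.

Choose $A>0$ with $2\zeta e^{-A}\le\delta/2$, and then $M_0$ so that the decrease is at least $A$ for $M>M_0$. The same $M_0$ serves for every larger $\beta$. Average the inequality
$$f(x)^2\le2(f(x)-f(x^i))^2+2f(x^i)^2$$
over these tracks and use (12). This gives
$$\int_{M>M_0}f^2e^{-L}d\Lambda\le\frac2\delta\,\mathcal D(f)+\frac12\,\mathcal I(f). \tag{14}$$

**Emptying one frame.** Put $K=2Y+3r^2/(2c)$. If $|S_j|\ge Y+r^2/(2c)$, then by (13) some removal does not increase $|R_j|$. Otherwise every removal leaves $|R_j|\le|S_j|+r+Y\le K$. So the contents of a frame can be removed in an order along which $|R_j|$ never exceeds the larger of $K$ and its initial value.

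**Scenes with few tracks.** Write $\ell_j=|R_j|^2+G_j$ and $\ell_j^*=\inf\ell_j$. Unit tracks can supply arbitrary contents to each frame independently. So some scene of $n$ unit tracks satisfies
$$\sum_j(\ell_j-\ell_j^*)<r^2. \tag{15}$$
Use section 6.1 with this $n$ and with $b=M_0$, so that every track is marked when $M\le M_0$. Let $x'$ consist of the spare tracks alone, and let $\mathcal G$ be the event that it satisfies (15). By continuity $\mathcal G$ has positive probability. Neither this probability nor the conditional law $\pi$ of $x'$ given $\mathcal G$ depends on $x$ or $\beta$. Since $\pi$ has a bounded density with respect to $\mu$, we may normalize $f$ so that $\pi(f)=0$.

Join $x$ to $x'$ by treating the frames in the order $j=J,\dots,1$. When frame $j$ is reached, all its segments are last in their tracks. Empty it in the order found above. Then insert the spare tracks of that frame, reversing an emptying order for $x'$. During this stage
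$$\ell_j\le\max(\ell_j(x),\ell_j(x'))+K^2+B,$$
and every other frame agrees with $x$ or with $x'$. By (15), along the whole path
$$L\le L(x)+\beta(r^2+K^2+B)\le L(x)+\beta\Gamma .$$
Jensen's inequality gives $f(x)^2\le\int(f(x)-f(x'))^2\pi(dx')$. Lemma 1 therefore yields
$$\int_{M\le M_0}f^2e^{-L}d\Lambda\le Ce^{\beta\Gamma}\mathcal D(f).$$
Adding (14) and absorbing $\frac12\mathcal I(f)$ proves $\gamma>0$ for each $\beta$, and proves (b).

### 6.3 The gap for balanced arrays

There is $\delta>0$ such that, for every frame $j$ and unit vector $u\in E$,
$$\Pr\{w_1\text{ lies in frame }j\text{ and its signature has }\langle u,d\rangle<-c\}\ge\delta . \tag{16}$$
Indeed, this probability is positive and lower semicontinuous in $u$, and the sphere is compact. For $u=R_j/|R_j|$, adding such a track replaces $|R_j|^2$ by at most
$$|R_j|^2-2c|R_j|+r^2. \tag{17}$$

Fix $K\ge(r^2+B)/c$; the constants below may depend on $K$. Put $e_j=\inf_x|R_j(x)|^2$ and $e_*=\sum_je_j=\inf_x|R(x)|^2$. Define
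$$\Omega=\{x:\max_j|R_j|\le K\},\qquad\Omega_*=\{x:|R|^2<e_*+r^2/2\}.$$
By (17), $e_j\le r^4/(4c^2)$. On $\Omega_*$ we have $|R_j|^2<e_j+r^2/2\le K^2$, so $\Omega_*\subset\Omega$.

**Large residuals.** If $x\notin\Omega$, then by (16) and (17) one spare track lowers $L$ by at least $\beta(2cK-r^2-B)\ge\beta cK$ with probability at least $\delta$. On this event use
$$f(x)^2\le2(f(x)-f(\hat x))^2+2f(\hat x)^2 .$$
Apply Lemma 1 to the first term, with $b=0$, $n=1$ and $\Phi=L$. For the second, note that under $\Lambda$ the distribution of $\hat x$ is at most $\Lambda/Z_T$. We obtain
$$\int_{\Omega^c}f^2e^{-L}d\Lambda\le C\mathcal D(f)+\frac{2e^{-\beta cK}}{\delta Z_T}\,\mathcal I(f). \tag{18}$$

The set $\Omega$ contains scenes with arbitrarily many tracks, whose signals nearly cancel. To thin them out we need to repair a residual at a cost proportional to its size.

**Lemma 2** *There is $A<\infty$ with the following property. Let $t\ge1$ and let a scene have $|R|\le t$. With probability at least $e^{-At}$, there is $k\le At$ such that adding $w_1,\dots,w_k$ gives a scene in $\Omega_*$.*

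**Proof:** If $|R_j|>r^2/c$, then (17) is at most $(|R_j|-c/2)^2$. So at most $2\sqrt J\,t/c$ consecutive successes in (16) bring every $|R_j|$ down to at most $r^2/c$.

Let $\Sigma=\{S(x):x\in\mathcal X\}$. It is an additive semigroup, and each of its elements is realized by unit tracks. The steps just described end in the compact set
$$\mathcal K=\{v\in\overline\Sigma:\max_j|v_j-y_j|\le r^2/c\}.$$
We claim that $\overline\Sigma$ is a group. Given $v\in\Sigma$, alternately add $v$ and return to $\mathcal K$. This produces $v_0,v_1,\dots\in\mathcal K$ with $v_l-v_k\in v+\Sigma$ for all $l>k$. By compactness these differences can be arbitrarily small. Hence $-v\in\overline\Sigma$, and the claim follows.

The open set $O=\{v:|v-y|^2<e_*+r^2/2\}$ meets $\Sigma$. By the claim, each $v\in\mathcal K$ is carried into $O$ by adding some finite list of unit tracks. By continuity, the same number of spare tracks carries a whole neighborhood of $v$ into $O$ with positive probability. Finitely many such neighborhoods cover $\mathcal K$. The last stage thus takes a bounded number of tracks and has probability bounded below. ∎

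**Exchanging $b$ tracks for $O(\sqrt b)$.** Let $K'=\sup_\Omega|S|$. For an integer $b\ge1$ to be chosen, put
$$t=1+|y|+2K'+2r\sqrt{bJ},\qquad n=\lfloor At\rfloor .$$
For $x\in\Omega$, let $x^\circ$ be $x$ without its marked tracks, and let $V=S(x)-S(x^\circ)$.

If $M\ge b$, then $|\mathbb E_xV|=(b/M)|S(x)|\le K'$. Sampling without replacement gives $\mathbb E_x|V-\mathbb E_xV|^2\le bJr^2$. By Chebyshev's inequality, $|R(x^\circ)|\le t$ with probability at least $3/4$. If $M<b$, then $x^\circ=\emptyset$ and this bound always holds.

Let $x_k$ be the reduction consisting of $x^\circ$ and $w_1,\dots,w_k$. Let $\mathcal G$ be the event that $x_k\in\Omega_*$ for some $k\le n$, and let $x'$ be the first such $x_k$. By Lemma 2, $\mathcal G$ has probability at least $\frac34e^{-At}$. Write $\kappa(x,dx')$ for the conditional law of $x'$ given $\mathcal G$.

For $M<b$ this is a single law $\pi$, independent of $x$, with a bounded density with respect to $\mu$. Normalize $f$ so that $\pi(f)=0$.

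Now let $M\ge b$. On $\mathcal G$ both $x$ and $x'$ lie in $\Omega$, so $|V|\le2K'+nr$. Therefore
$$1_{\mathcal G}\le e^{|h|(2K'+nr)}\,e^{-\langle h,V\rangle}.$$
Integrating $e^{-\langle h,V\rangle}$ over the $b$ marked tracks gives $\rho(h)^b$. For each fixed $k$, the remaining variables give $x_k$ a distribution at most $Z_T^{-k}\Lambda$. Hence, for $F\ge0$,
$$\int_{\Omega\cap\{M\ge b\}}\kappa F\,d\Lambda\le\Big[\tfrac43\,e^{At+|h|(2K'+nr)}\,\rho(h)^b\sum_{k=0}^nZ_T^{-k}\Big]\int_{\Omega_*}F\,d\Lambda . \tag{19}$$
The bracket is $\rho(h)^be^{O(\sqrt b)}$ and does not involve $\beta$. Fix $b$ so that it is at most $1/4$.

**The barrier of the exchange.** We use the Steinitz lemma in the form proved in [16]: vectors of norm at most $1$ in an $N$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $N$.

On $\mathcal G$, pass from $x$ to $x'$ by treating the frames in the order $j=J,\dots,1$. In frame $j$ we must remove the marked segments, which are now last in their tracks, and insert the spare tracks which $x'$ has there. These operations can be performed in any order. Each changes $R_j$ by a vector of norm at most $r$.

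Subtract from these vectors their mean and apply the Steinitz lemma. In the resulting order, $R_j$ stays within $2Nr$ of the line segment from $R_j(x)$ to $R_j(x')$. Thus $|R_j|\le K+2Nr$. Earlier frames still agree with $x$. Later frames agree with $x'\in\Omega_*$, so their squared residuals sum to at most $r^2/2$ more than in $x$. Along the whole path, then,
$$L\le\beta|R(x)|^2+\beta\Gamma',\qquad\Gamma'=JB+(K+2Nr)^2+r^2/2 . \tag{20}$$

**Closing the inequality.** Let $\omega=\exp\{-\beta\max(|R|^2,\,e_*+r^2/2)\}$. This weight takes its maximum value throughout $\Omega_*$, and
$$e^{-\beta r^2/2}e^{-L}\le\omega\le e^{-\beta|R|^2}.$$
Since $\pi(f)=0$, every $x\in\Omega$ satisfies
$$f(x)^2\le2\int(f(x)-f(x'))^2\kappa(x,dx')+2\cdot1_{\{M\ge b\}}\int f(x')^2\kappa(x,dx').$$
Multiply by $\omega(x)$ and integrate over $\Omega$. Use Lemma 1 and (20) for the first term. For the second, use $\omega(x)\le\omega(x')$ and (19) with $F=f^2\omega$. The result is
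$$\int_\Omega f^2\omega\,d\Lambda\le Ce^{\beta\Gamma'}\mathcal D(f)+\frac12\int_\Omega f^2\omega\,d\Lambda .$$
The integral is finite because $L$ is bounded on $\Omega$. Consequently
$$\int_\Omega f^2e^{-L}d\Lambda\le Ce^{\beta(\Gamma'+r^2/2)}\mathcal D(f)\le Ce^{\beta(JB+(K+3Nr)^2)}\mathcal D(f). \tag{21}$$

For a given $\beta$, take $K$ so large that the coefficient of $\mathcal I(f)$ in (18) is at most $1/2$. Adding (18) and (21) then proves $\gamma>0$. For all large $\beta$ the choice $K=(r^2+B)/c$ suffices, which proves (b).

### 6.4 From the gap to the variation norm

Let $A^j$ be the generator of the jumps. At each time $s_k$ the state is updated by the Markov kernel $Q=I+A^j/\lambda$. This kernel is self-adjoint on $L^2(\mu)$. The total jump intensity is at most $\lambda/3$, so on centered functions the spectrum of $Q$ lies in $[1/3,1-\gamma/\lambda]$. In particular $\gamma<\lambda$.

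The diffusion preserves $\mu$ and is a contraction. Given the times $s_k$, each step therefore contracts centered functions by the factor $1-\gamma/\lambda$. Averaging over the Poisson number of steps, the transition operator $\Pi_s$ satisfies
$$\|\Pi_sf-\mu(f)\|_{L^2(\mu)}\le e^{-\gamma s}\|f-\mu(f)\|_{L^2(\mu)} . \tag{22}$$
The same bounds hold for the evolution of densities. This proves (8) for $x=\emptyset$, whose point mass has a density of norm $\mu(\{\emptyset\})^{-1/2}$. Other point masses are singular, and a jump may occur before the diffusion has smoothed them much. The next lemma shows that this costs nothing in the rate.

**Lemma 3** *For each $x$ there are $k$ and $C$ with the following property. Given the gaps $u_i=s_i-s_{i-1}$ for $i\le k$, with $s_0=0$, the law of $X(s_k)$ has a $\mu$-density of $L^2(\mu)$ norm at most $C\prod_{i\le k}\max(1,u_i^{-1/2})$.*

**Proof:** Let $D_0$ be the dimension of the component of $x$. Up to step $i$ the process stays in finitely many components, of dimension at most $D_i=D_0+i\dim\mathcal X_0$. Since $\sum_{i\ge1}1/D_i=\infty$, there are exponents $1=\tau_0<\dots<\tau_k=2$ with
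$$1/\tau_{i-1}-1/\tau_i\le1/D_i .$$
We work on the finitely many components reachable in $k$ steps. On these $L$ is bounded.

Represent a law by $F=e^{H/2}\times(\text{its Lebesgue density})$. The norm to be estimated is then $\mathcal Z^{1/2}\|F\|_{L^2(dx)}$. For $\theta>0$ put $\|F\|_{\tau,\theta}=\|e^{\theta|p|^2}F\|_{L^\tau(dx)}$.

*Diffusion.* By the Girsanov and Itô formulas, diffusing for time $u$ acts on $F$ through the kernel
$$k_u(v,v')=k^0_u(v,v')\;\mathbb E\exp\int_0^u\Big(\tfrac14\Delta H-\tfrac18|\nabla H|^2\Big)ds .$$
Here $k^0_u$ is the flat heat kernel, and the integral is along a Brownian bridge from $v$ to $v'$. By (1), $\Delta H\le C(1+|p|^2)$. The maximum of a Brownian bridge has Gaussian tails, so for small $u$
$$k_u(v,v')\le Ck^0_u(v,v')\,e^{Cu(|p|^2+|p'|^2)} .$$
Using $|p'|^2\le2|p|^2+2|p-p'|^2$, we get, for $u\le u_0(\theta)\le1$,
$$e^{\theta|p'|^2/4}\,k_u(v,v')\,e^{-\theta|p|^2}\le Ck^0_{2u}(v,v').$$
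By Young's inequality in dimension $D$, the diffusion maps $\|\cdot\|_{\tau,\theta}$ to $\|\cdot\|_{\tau',\theta/4}$, for $\tau'\ge\tau$, with norm at most $Cu^{-(D/2)(1/\tau-1/\tau')}$. The initial point mass is covered by the case $\tau=1$.

*Jumps.* By (4), $Q$ maps $F$ to a sum of boundedly many terms. Each is at most a constant times $F$ (no move or a type change), $Fg^{1/2}$ (a birth), or $\int Fg^{1/2}dz$ (a removal). For the segment concerned,
$$g^{1/2}\le Ce^{-|p_{\rm new}-m|^2/C},\qquad|m|\le C(1+|p|),$$
where $p$ collects the other positions. Direct integration for births, and Hölder's inequality for removals, show that $Q$ is bounded from $\|\cdot\|_{\tau,\theta}$ to $\|\cdot\|_{\tau,\theta'}$ for some $\theta'>0$.

Only finitely many weights $\theta$ occur in $k$ steps, so one $u_0$ serves for all of them. If every $u_i\le u_0$, step $i$ raises the exponent from $\tau_{i-1}$ to $\tau_i$ at cost $Cu_i^{-1/2}$. Otherwise, proceed in this way up to the first longer gap, and use its initial part of length $u_0$ to reach the exponent $2$ at bounded cost. The rest of the evolution is a contraction of $L^2(\mu)$. ∎

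Apply (22) from time $s_k$ on. For $s<s_k$ use the trivial bound $2$, noting that a density has norm at least $1$. This gives
$$\|\mathcal L_x(X(s))-\mu\|\le2Ce^{-\gamma s}\prod_{i\le k}\mathbb E\big[\max(1,u_i^{-1/2})\,e^{\gamma u_i}\big].$$
The expectations are finite because the $u_i$ are exponential with rate $\lambda>\gamma$. The bound along the Poisson times follows in the same way from the contraction by $1-\gamma/\lambda$ at each step. This completes the proof of Theorem 1. Q.E.D.

### 6.5 Convergence without a gap, and the converse

**Proof of Theorem 2:** (a) The generator of $\Pi_s$ is the sum of the self-adjoint diffusion generator and the bounded self-adjoint operator $A^j$. Both are nonpositive. An invariant $f\in L^2(\mu)$ therefore has $\mathcal E(f)=0$, so $f(x)=f(x^i)$ almost everywhere. Induction on the number of segments gives $f=f(\emptyset)$ almost everywhere.

By the spectral theorem every $L^2$ probability density converges to $1$. By approximation, every probability density converges to $1$ in $L^1$. From any $x$ the law of $X(1)$ is absolutely continuous, since the diffusion runs for a positive time before $s_1$ and $Q$ preserves absolute continuity. This proves (a).

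(b) A regular array with $\rho_*\ge1$ is balanced. By (16), $\rho(h)\ge\delta Z_Te^{c|h|/\sqrt J}$, so $\rho$ attains its minimum at some $h_*$. There its gradient vanishes. Thus $S(\xi)$ is bounded and centered under the probability $e^{-\langle h_*,S\rangle}\nu/\rho_*$.

Let $\mathcal Z_M=\int e^{-L}d\nu^{\otimes M}$. Changing to $M$ independent tracks from this probability gives, for every $\eta>0$,
$$\mathcal Z_M\ge\rho_*^M\exp\big\{-|h_*|\eta\sqrt M-\beta(\eta\sqrt M+|y|)^2-\beta JB\big\}\,\Pr\{|S|\le\eta\sqrt M\}.$$
By the central limit theorem the last factor has a positive limit. Letting $\eta\to0$,
$$\liminf_{M\to\infty}\mathcal Z_M^{1/M}\ge\rho_* . \tag{23}$$
Hence $\mathcal Z=\infty$ if $\rho_*>1$.

Finally let $\rho_*=1$, and suppose that convergence from some $x$ is exponential, with rate $\gamma'>0$. Tracks are born at rate at most $1/5$. Comparing $\mu$ with the law at time $s=k$ gives
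$$\mu\{M>M(x)+k\}\le\Pr\{\mathrm{Poisson}(k/5)>k\}+Ce^{-\gamma'k}.$$
The right side decays exponentially in $k$, which contradicts (23). Q.E.D.
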